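# A SHORT PROOF OF THE REGRET BOUND FOR CAUSAL CONTEXTUAL BANDITS WITH TARGETED INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret bound of Subramanian & Ravindran (2022) for their algorithm Unc_CCB. It rests on one Chernoff bound and one coupling. It never estimates how often a configuration is visited and never expands a product of estimated probabilities. The resulting bound is stronger than the original: it has no correction terms in the denominators and holds for every training budget. The original proof treats binary contexts and rewards, while ours covers all finite alphabets, with an extra cost only when these are large. We show that some such cost is necessary.

## 1 INTRODUCTION

A contextual bandit agent learns by experiment which action to take in each context. In the model of Subramanian & Ravindran (2022), henceforth SR, the agent knows a causal graph and may aim its experiments at subpopulations of its choice. Their algorithm explores uniformly, then adaptively, and finally acts greedily on its estimates of the conditional probability distributions (CPDs). Their main result, Theorem 3.1, bounds its simple regret with high probability.

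SR first show that each parent configuration is visited often, and then that the corresponding estimate is accurate. They carry out both steps once for contexts and again for the reward. They then propagate the errors by expanding a product one variable at a time.

**A motivating example** Suppose that a coin of bias $\theta$ is tossed in some of $T$ rounds, giving $K$ heads in $M$ tosses. The ratio $K/M$ is awkward, since $M$ is random and may depend on the outcomes. But the event $K/M>\theta+t$ says only that $K-(\theta+t)M>0$. This quantity is a sum over a *fixed* number of rounds. A round with a toss has negative drift, and any other round contributes zero. Chernoff's method therefore applies directly, and $M$ need not be estimated.

**Our approach** We apply this observation to each row of each CPD. We then run the true and estimated models side by side and ask where they first disagree.

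### 1.1 CONTRIBUTIONS

- We prove SR's bound, with its constants, as an immediate consequence of a stronger bound (Sec. 3.2, Appendix A). One computation replaces their four concentration arguments, and a coupling replaces their product expansion.
- The same computation closes two gaps. SR apply Hoeffding's inequality at a data-dependent sample size, and they approximate the algorithm's smoothed estimate by an empirical mean. We analyze the actual estimate under adaptive sampling.
- We show that SR's restriction to binary variables, which they adopt for readability, can be relaxed but not removed (Appendix B).

### 1.2 RELATED WORK

Causal bandits with simple regret were studied by Lattimore et al. (2016). The closest work to ours is SR, whose proof is the only one we know of their theorem. We keep their outer plan of bounding CPD errors and then using greediness. Subramanian & Ravindran (2024) bound the regret of a different, one-shot algorithm. Shahverdikondori et al. (2026) obtain tight rates for active context selection when contexts share no structure.

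Our tools are standard. Exponential moments of adapted sums go back to Hoeffding (1963) and Azuma (1967); see Howard et al. (2020) for a general account and Shin et al. (2019) for adaptively sampled means. Bounding total variation by a union over subsets appears in Weissman et al. (2003). Our coupling step is a form of the simulation lemma (Kearns & Singh, 2002). Related perturbation bounds and local couplings for Bayesian networks appear in Wright & Smith (2018) and Bhattacharyya et al. (2023). What we add is the way these tools are combined for this theorem.

## 2 FORMALISM

A distribution $\mathbb P$ factorizes over a known directed acyclic graph. Its vertices are an action $X$, a reward $Y\in[0,1]$, and a set of contexts $\mathcal C$, partitioned into main contexts $\mathcal C^{tar}$ and auxiliary contexts $\mathcal C^{other}$. Each variable has finitely many values, and at least two, since constants can be deleted.

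Table 1: Notation

| Symbol | Meaning |
|---|---|
| $\mathbf s$ | a value of $\mathcal C^{tar}$ of positive probability |
| $\mathcal V$ | $\mathcal C^{other}\cup\{Y\}$ |
| $N_V$, $N_{\mathcal A}$ | number of values of a variable $V$, or joint values of a set $\mathcal A$ |
| $PA_V$, $\mathbf{pa}_V$ | the parents of $V$ other than $X$, and a value of them |
| row $u$ of $V$ | a value of all parents of $V$: $\mathbf{pa}_V$ for a context, $(x,\mathbf{pa}_Y)$ for $Y$ |
| $a_V$ | $N_X$ if $V=Y$, and $1$ otherwise |
| $\mu(x,\mathbf s)$ | $\mathbb E[Y\mid do(x),\mathbf s]$ |

Each of $T$ training rounds has an action $x$ and a main context $\mathbf s$, which is either drawn from $\mathbb P$ or chosen by the agent. The agent then sees a fresh sample of $\mathcal V$ from $\mathbb P(\cdot\mid do(x),\mathbf s)$. After training it outputs a policy $\hat\phi$, and incurs

$$\text{Regret}=\sum_{\mathbf s}\mathbb P(\mathbf s)\Big[\max_x\mu(x,\mathbf s)-\mu(\hat\phi(\mathbf s),\mathbf s)\Big].$$

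### 2.1 ASSUMPTIONS

The graphical assumptions are those of SR. There is an edge $X\to Y$, no context descends from $X$, and there are no unobserved confounders. In addition:

**(A1)** Any context that confounds $Y$ and a main context is itself a main context.

As usual, $C$ confounds two other variables if it has directed paths to them that meet only at $C$.

## 3 SOLUTION APPROACH

### 3.1 ALGORITHM (UNC_CCB)

Fix $\alpha\in(0,1]$. In the first $\lceil\alpha T\rceil$ rounds (Phase 1), $\mathbf s$ is drawn from $\mathbb P$ and $x$ is independent and uniform. In the remaining rounds (Phase 2), $(x,\mathbf s)$ is chosen from the history. SR make this choice with an entropy-like score, but our proof allows any rule.

Suppose that row $u$ of $V\in\mathcal V$ occurs in $M$ rounds, and that $V$ lies in a set $A$ in $K$ of them. The algorithm's uniform Dirichlet prior gives the estimate

$$\hat{\mathbb P}(V\in A\mid u)=\frac{K+|A|}{M+N_V}.$$

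The output $\hat\phi(\mathbf s)$ maximizes over $x$ the quantity

$$\hat\mu(x,\mathbf s)=\sum_{\mathbf c^{other},\,y}y\;\hat{\mathbb P}(y\mid x,\mathbf{pa}_Y)\prod_{C\in\mathcal C^{other}}\hat{\mathbb P}(c\mid\mathbf{pa}_C),\tag{1}$$

where the context values are read from $(\mathbf s,\mathbf c^{other})$.

### 3.2 REGRET BOUND

For $0<\delta<1$ and $V\in\mathcal V$, put

$$L_V=\ln\frac{2a_V(N_{\mathcal C}+|\mathcal C|)}{\delta},\qquad \Lambda_V=\max\Big\{L_V,\ \frac{2N_V}{3}\Big\}.$$

**Theorem 3.1.** *For every $T\ge1$, with probability at least $1-\delta$,*

$$\text{Regret}\le3\sum_{V\in\mathcal V}\mathbb E_{\mathbf{pa}_V}\sqrt{\frac{2\Lambda_V}{\frac{\alpha T}{a_V}\mathbb P(\mathbf{pa}_V)}}.\tag{2}$$

*In particular, suppose that the contexts and reward are binary, or more generally that $N_V\le\frac32L_V$ for all $V\in\mathcal V$. Then, with probability at least $1-\delta$,*

$$\text{Regret}\le3\sum_{V\in\mathcal V}\mathbb E_{\mathbf{pa}_V,\mathbf s}\sqrt{\frac{2L_V}{\frac{\alpha T}{a_V}\mathbb P(\mathbf{pa}_V,\mathbf s)-\epsilon_V}},\tag{3}$$

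*provided that the denominators are positive, where*

$$\epsilon_V=\sqrt{\frac{\alpha T}{2}\ln\frac{a_VN_{PA_V}(N_{\mathcal C}+|\mathcal C|)}{\delta}}.$$

*Proof.* Appendix A proves (2): it identifies the CPDs that matter, bounds the error of each row, and adds the errors along a coupling. If $N_V\le\frac32L_V$, then $\Lambda_V=L_V$. This holds for binary variables because $L_V\ge\ln4>\frac43$. Now (3) follows from (2), since $\mathbb P(\mathbf{pa}_V)\ge\mathbb P(\mathbf{pa}_V,\mathbf s)$ and $\epsilon_V\ge0$. $\square$

**Discussion** Inequality (3) is exactly SR's Theorem 3.1. The term $V=Y$ is their first line, the other terms are their second, and the positivity requirement is their footnote 2. The corrections $\epsilon_V$ come from estimating visit counts, which is why (2) does not have them.

SR set up their model for arbitrary finite alphabets and prove (3) in the binary case. Some condition on the alphabets is needed.

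**Proposition 3.2.** *Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$. There is a sequence of instances satisfying Section 2.1, with binary $X$ and $Y$ and with positive denominators in (3), on which Unc_CCB violates (3) with probability tending to one.*

The proof is in Appendix B. Theorem 3.1 does not depend on it.

## 4 CONCLUSION AND FUTURE DIRECTIONS

Once the denominator of the estimator is cleared, a single exponential moment handles random visit counts, adaptive sampling and smoothing together. Like SR's bound, ours credits only the Phase 1 samples. It would be interesting to quantify what their Phase 2 rule gains, and to find the exact dependence of its regret on alphabet size.

## A APPENDIX: PROOF OF THEOREM 3.1

We use two textbook facts.

- *Hoeffding's lemma.* If $W\in[0,1]$, then $\mathbb E e^{\lambda(W-\mathbb EW)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Maximal coupling.* Distributions $P,Q$ on a finite set can be sampled jointly so that the samples differ with probability $\max_A[Q(A)-P(A)]$, their total variation distance.

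### A.1 THE FACTORIZATION

This step justifies the factorization that SR state without proof. Let $\mathcal R$ consist of $Y$ and the auxiliary contexts with a directed path to $Y$ through auxiliary contexts only. All parents of members of $\mathcal R$ lie in $\mathcal R\cup\mathcal C^{tar}\cup\{X\}$.

No directed path leads from $\mathcal R$ to a main context. Indeed, its last vertex in $\mathcal R$ would be auxiliary, as $Y$ has no children, and would confound that context and $Y$, contrary to (A1). So under $do(x)$, some topological order puts $X$ and $\mathcal C^{tar}$ before $\mathcal R$. Hence:

**(F)** *Given $do(x)$ and $\mathbf s$, the variables of $\mathcal R$ are generated in topological order, each from its own CPD.*

Thus $\mu(x,\mathbf s)$ is the mean reward of this process. Auxiliary contexts outside $\mathcal R$ have no children in $\mathcal R$ and sum out of (1). So $\hat\mu(x,\mathbf s)$ is the mean reward of the same process run with the estimated CPDs.

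### A.2 BOUNDING THE ERROR OF ONE ROW

Fix a row $u$ of $V\in\mathcal R$, and let $d_V(u)$ be the total variation distance between $\mathbb P(V\mid u)$ and $\hat{\mathbb P}(V\mid u)$. Since the action does not affect contexts, $u$ occurs in each Phase 1 round with probability $p=\mathbb P(\mathbf{pa}_V)/a_V$, whatever the past.

**Lemma A.1.** *For every $t>0$,*

$$\Pr[d_V(u)>t]\le(2e)^{N_V}\exp\big(-\tfrac45\,\alpha Tp\,t^2\big).$$

*Proof.* We may assume $t\le1$. Fix a set $A$ of values of $V$, let $\theta=\mathbb P(V\in A\mid u)$, and put

$$D_k=\mathbf 1\{u\text{ occurs in round }k\}\,\big(\mathbf 1\{V\in A\text{ in round }k\}-\theta-t\big).$$

Then $Z=\sum_{k=1}^TD_k=K-(\theta+t)M$. If $\hat{\mathbb P}(V\in A\mid u)>\theta+t$, clearing the denominator gives

$$Z>(\theta+t)N_V-|A|\ge-(1-t)N_V,\qquad\text{and so}\qquad 4tZ>-N_V.$$

Given the past and that $u$ occurs in round $k$, the event $V\in A$ has probability $\theta$ by (F). Hoeffding's lemma then bounds the conditional mean of $e^{4tD_k}$ by

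$$e^{2t^2-4t^2}=e^{-2t^2}\le1-\tfrac45t^2,$$

where the last step uses convexity in $t^2\in[0,1]$ and $e^{-2}<\frac15$. If $u$ does not occur, then $e^{4tD_k}=1$.

Hence $\mathbb E[e^{4tD_k}\mid\text{past}]$ is at most $1$ in every round, and at most $1-\frac45pt^2$ in Phase 1. Multiplying over rounds and using Markov's inequality,

$$\Pr[4tZ>-N_V]\le e^{N_V}\,\mathbb Ee^{4tZ}\le e^{N_V}\exp\big(-\tfrac45\alpha Tp\,t^2\big).$$

Summing over the $2^{N_V}$ sets $A$ finishes the proof. $\square$

### A.3 FROM ROWS TO REGRET

For each row with $p>0$, apply the lemma with $t$ equal to

$$t_V(\mathbf{pa}_V)=\frac32\sqrt{\frac{2\Lambda_V}{\alpha Tp}}.$$

Since $N_V\le\frac32\Lambda_V$ and $\frac32\ln(2e)<2.6$, the failure probability is at most

$$e^{2.6\Lambda_V-3.6\Lambda_V}\le e^{-L_V}\le\frac{\delta}{2a_VN_{\mathcal C}}.$$

The reward has at most $N_XN_{\mathcal C}$ rows. The contexts have at most $N_{\mathcal C}$ rows in total, since the $i$-th from the end of a topological order has at most $N_{\mathcal C}/2^i$. So with probability at least $1-\delta$, we have $d_V(u)\le t_V(\mathbf{pa}_V)$ for every $V\in\mathcal R$ and every row with $p>0$. Fix training data for which this holds.

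Given $(x,\mathbf s)$, run the process (F) twice, once with the true CPDs and once with the estimated ones. While the runs agree they use the same row, and we draw the next variable by a maximal coupling. After a disagreement they continue independently.

The contexts of the true run have law $\mathbb P(\cdot\mid\mathbf s)$. So the first disagreement is at $V$ with probability at most $\mathbb E[t_V(\mathbf{pa}_V)\mid\mathbf s]$. As $Y\in[0,1]$,

$$|\hat\mu(x,\mathbf s)-\mu(x,\mathbf s)|\le b(\mathbf s):=\sum_{V\in\mathcal R}\mathbb E[t_V(\mathbf{pa}_V)\mid\mathbf s]\qquad\text{for every }x.$$

A maximizer of $\hat\mu(\cdot,\mathbf s)$ therefore loses at most $2b(\mathbf s)$. Averaging over $\mathbf s$ gives

$$\text{Regret}\le2\sum_{V\in\mathcal R}\mathbb E\,t_V(\mathbf{pa}_V),$$

which implies (2) because $\mathcal R\subseteq\mathcal V$. $\square$

## B APPENDIX: PROOF OF PROPOSITION 3.2

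The idea is that, on a large alphabet, the bias of the prior can exceed the right side of (3). Let $m\to\infty$ through even integers, and take $T=m^5$.

**The instance** The only main context is an isolated fair bit, so (A1) holds. There are two auxiliary contexts $C_1,C_2$, with $m^2$ values each. The edges are $C_1\to C_2\to Y$ and $X\to Y$. Let $H$ contain half the values of $C_2$.

- $C_1$ is uniform.
- Given any value of $C_1$, the variable $C_2$ lies in $H$ with probability $\frac14$. It is uniform within $H$ and within its complement.
- Under $x=1$, the reward is $\mathbf 1\{C_2\in H\}$.
- Under $x=0$, the reward is an independent Bernoulli variable of mean $\frac14+\frac1{8m}$.

Thus action $1$ has regret $\frac1{8m}$.

**The claimed bound** Every $\mathbb P(\mathbf{pa}_V,\mathbf s)$ is at least $1/(4m^2)$, while $L_V=O(\ln m)$ and $\epsilon_V=O(m^{5/2}\sqrt{\ln m})$. The denominators in (3) are therefore at least $\alpha m^3/8-o(m^3)$. So the right side of (3) is $O(m^{-3/2}\sqrt{\ln m})$.

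**The actual regret** The pairs $(C_1,C_2)$ are i.i.d. over all $T$ rounds, whatever the agent does. For each $c$, the counts of $\{C_1=c\}$ and $\{C_1=c,\ C_2\in H\}$ are binomial with means $m^3$ and $m^3/4$. By Chernoff's bound, a binomial variable of mean $\nu$ deviates from it by at least $z\in[0,\nu]$ with probability at most $2e^{-z^2/(3\nu)}$. Hence, with probability tending to one, all $2m^2$ counts are within $m^{7/4}$ of their means. Then, uniformly in $c$,

$$\hat{\mathbb P}(C_2\in H\mid c)=\frac{m^3/4+m^2/2+O(m^{7/4})}{m^3+m^2+O(m^{7/4})}=\frac14+\frac1{4m}+O(m^{-5/4}).$$

Each of the $2m^2$ reward rows has $p\ge1/(4m^2)$. By Lemma A.1, with probability tending to one they all have error at most $m^{-5/4}$. On these two events, (1) gives

$$\hat\mu(1,\mathbf s)=\frac14+\frac1{4m}+O(m^{-5/4}),\qquad\hat\mu(0,\mathbf s)=\frac14+\frac1{8m}+O(m^{-5/4}).$$

For large $m$ the algorithm therefore chooses action $1$ for both values of $\mathbf s$. Its regret is $\frac1{8m}$, which exceeds the right side of (3). $\square$
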